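\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ind}{\mathbf{1}}

\title{On the Exact Value of Stochastic Side Information in Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the prediction of a deterministic real sequence under the absolute loss, when the forecaster sees each outcome through a noisy channel before predicting it and $N$ competing experts do not. Jia, Wu, Evans and Zhu bounded the regret over $n$ rounds by $\sqrt{(n/2)\ln(N+1)}$, less a gain that appears when the side information outperforms every expert. We replace the square-root term by $K\ln N$, where $K$ is an explicit constant of the channel, and we prove that $K$ cannot be reduced. This holds for every binary-input channel, and for every monotone likelihood ratio channel on an interval or an equally spaced grid. The outcomes and the experts may be unbounded. For real outcomes in Gaussian noise of variance $\sigma^2$, the worst-case minimax regret lies between $\sqrt{\pi/8}\,\sigma(\ln N-1)$ and $\sqrt{\pi/8}\,\sigma\ln N$. For logistic noise of scale $s$ it is exactly $s\ln N$. We also identify the finite-input channels that permit bounded regret, and for binary outcomes we enlarge the gain term.
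\end{abstract}

\section{Introduction}
In prediction with expert advice, a forecaster tries to do nearly as well as the best of $N$ experts on an arbitrary sequence. For the absolute loss on $[0,1]$, the optimal regret over $n$ rounds has order $\sqrt{n\ln N}$ \cite{lw,cbl}. For mixable losses, Vovk's aggregating algorithm has regret $O(\ln N)$, and the best constant is determined by a one-round inequality \cite{vovk,hkw}. The absolute loss is not mixable.

Jia, Wu, Evans and Zhu \cite{jia} gave the forecaster \emph{sequential side information} (SSI), namely the output of a known memoryless channel whose input is the current outcome. By adding the maximum likelihood estimator to the expert class, they obtained, for losses in $[0,1]$,
\begin{equation}\label{eq:old}
R(n)\le\sqrt{\tfrac n2\ln(N+1)}+\min\{C_S(n)-L^*(n),0\}.
\end{equation}
Here $R(n)$ is the minimax expected regret, $C_S(n)$ bounds the expected cumulative loss of that estimator, and $L^*(n)$ is the least loss of any expert on any sequence. When $C_S(n)\ge L^*(n)$, this bound shows no benefit from the SSI.

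Horizon-free regret is known in several neighbouring models. The closest result is that of Neu and Zhivotovskiy \cite{nz}. For binary outcomes and binary experts, they obtained regret $\ln N/(2(1-2c))$ when the forecaster may abstain at cost $c<1/2$. Following a guess with error probability $c$ has the same expected cost as abstaining, so their work already implies bounded regret in the binary case. Bhaskara et al.\ \cite{bhaskara} and Di Gregorio et al.\ \cite{digregorio} obtained regret $O(\ln N)$ for bounded losses from advance comparisons of two experts, the latter allowing a fixed error probability. These results do not cover real outcomes in additive noise. There the losses are unbounded, and a comparison of two nearby predictions can be almost a coin toss. Related problems without feedback of the clean sequence include universal filtering \cite{filter} and denoising under the squared loss \cite{dalalyan}.

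In this paper we determine the sharp horizon-free bound. Our forecaster combines the SSI with the whole weighted distribution of the experts' predictions, by running one hypothesis test at each real threshold. For additive noise it simply outputs a median. Theorem~\ref{th:upper} gives the upper bound. Theorem~\ref{th:lower} shows that its constant is optimal for the channels listed in the abstract, and that two-point testing problems determine this constant. Theorem~\ref{th:finite} settles which finite-input channels give bounded regret. Section~\ref{sec:examples} evaluates the bounds and improves the second term of \eqref{eq:old}.

We use three established ideas. The comparison with the mix loss is Vovk's \cite{vovk}, and it is applied to expected losses in \cite{nz}. The decomposition of a loss into thresholds is classical, and it is used for aggregation in \cite{vt}. The link between prediction and rate-distortion theory is developed in \cite{wm}.

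\section{Problem Formulation and Main Results}

\subsection{Prediction with Experts and a Side Channel}
The outcomes $x_1,\dots,x_n$ lie in a closed set $\X\subseteq\R$ with at least two points. Predictions lie in a convex set $\mathcal D$ with $\X\subseteq\mathcal D\subseteq\R$. Expert $\theta\in\{1,\dots,N\}$ is a sequence $f^\theta_1,\dots,f^\theta_n$ in $\mathcal D$, known to the forecaster. A known channel assigns a law $P_x$ to each $x\in\X$, and $\E_x$ denotes expectation under $P_x$.

In round $t$ the forecaster observes $S_t\sim P_{x_t}$, drawn independently of the other rounds. It then predicts $\tilde X_t\in\mathcal D$ and learns $x_t$. Put $L_\theta(k)=\sum_{t\le k}|f^\theta_t-x_t|$. As in \cite{jia}, define
\[
R(n)=\inf_{\text{forecasters}}\ \sup_{x_1,\dots,x_n}\Big\{\E\sum_{t=1}^n|\tilde X_t-x_t|-\min_\theta L_\theta(n)\Big\},
\qquad
L^*(n)=\inf_{x_1,\dots,x_n}\min_\theta L_\theta(n).
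\]
Let $R^*_N$ be the supremum of $R(n)$ over all horizons and all classes of $N$ experts.

A \emph{test} is a measurable $[0,1]$-valued function of the SSI. For $x<x'$, the Bayes error at prior $q$ is
\[
B_{x,x'}(q)=\min_\phi\big\{(1-q)\E_x\phi+q\,(1-\E_{x'}\phi)\big\}\le\min\{q,1-q\}.
\]
The error pairs $(\E_x\phi,1-\E_{x'}\phi)$ form a compact convex set \cite[Chapter~3]{lr}. By separation, a test with errors at most $(\alpha,\beta)$ exists if and only if
\begin{equation}\label{eq:sep}
(1-q)\alpha+q\beta\ge B_{x,x'}(q)\quad\text{for all }q\in[0,1].
\end{equation}

\subsection{Minimax Expected Regret}
Let $I$ be the convex hull of $\X$. A \emph{gap} is a connected component $(b,b')$ of $I\setminus\X$. Write
\[
g(y)=\frac1{1+e^{-y}},\qquad Q(p,z)=\frac{pe^z}{1-p+pe^z}.
\]
Then $Q(g(y),z)=g(y+z)$ and $1-Q(p,z)=Q(1-p,-z)$. For a rate $\eta>0$, set
\[
H_{u,p}(x)=
\begin{cases}
\dfrac1{b'-b}\displaystyle\int_b^{b'}Q(p,\eta(x-v))\,dv&\text{if $u$ lies in the gap }(b,b'),\\[2ex]
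Q(p,\eta(x-u))&\text{otherwise.}
\end{cases}
\]
Our assumption asks for a test of ``$x>u$'' whose log-odds move at rate $\eta$ as $x$ moves away from $u$.

\begin{assumption}\label{as}
For each $p\in(0,1)$ there are tests $\phi_{u,p}$, jointly measurable in $u$ and the SSI, such that for almost every $u\in I$ and all $x\in\X$,
\[
\E_x\phi_{u,p}\le H_{u,p}(x)\ \text{ if }x<u,\qquad
\E_x\phi_{u,p}\ge H_{u,p}(x)\ \text{ if }x>u.
\]
\end{assumption}

We also put $\phi_{u,0}=0$ and $\phi_{u,1}=1$ for all real $u$. These tests satisfy the same inequalities.

\begin{algorithm}[ht]
\caption{Threshold aggregation with SSI}\label{alg}
\begin{algorithmic}[1]
\FOR{$t=1$ to $n$}
\STATE Set $w^\theta_t=e^{-\eta L_\theta(t-1)}/\sum_{\theta'}e^{-\eta L_{\theta'}(t-1)}$.
\STATE Define a random variable $Y$ as follows. Take $f^\theta_t$ with probability $w^\theta_t$ and clip it to $I$. If the result lies in a gap, round it randomly to an endpoint of the gap, preserving its mean.
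\STATE Compute $p(u)=\Prb(Y>u)$ and the least possible value $y_0$ of $Y$.
\STATE Observe $S_t$ and predict $\tilde X_t=y_0+\int_{y_0}^\infty\phi_{u,p(u)}(S_t)\,du$.
\STATE Observe $x_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} uses only the law of $Y$. Its prediction lies between the extreme values of $Y$, hence in $\mathcal D$. It needs neither the horizon nor the experts' future predictions.

\begin{theorem}\label{th:upper}
Under Assumption~\ref{as}, Algorithm~\ref{alg} satisfies, for every $n$ and every outcome sequence,
\[
\E\sum_{t=1}^n|\tilde X_t-x_t|\le\min_\theta L_\theta(n)+\frac{\ln N}{\eta}.
\]
Consequently, with $C_S(n)$ as in \eqref{eq:old},
\begin{equation}\label{eq:new}
R(n)\le\min\Big\{\frac{\ln N}\eta,\ C_S(n)-L^*(n)\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
Define the mix loss $\psi_t=-\frac1\eta\ln\sum_\theta w_t^\theta e^{-\eta|f^\theta_t-x_t|}$, which does not depend on the SSI. Telescoping gives
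\begin{equation}\label{eq:tel}
\sum_{t=1}^k\psi_t=-\frac1\eta\ln\Big(\frac1N\sum_\theta e^{-\eta L_\theta(k)}\Big)
=\min_\theta L_\theta(k)+\frac1\eta\ln\big(N\max_\theta w^\theta_{k+1}\big).
\end{equation}
It therefore suffices to fix $t$, write $x=x_t$, and prove $\E_x|\tilde X_t-x|\le\psi_t$.

Clipping does not increase the distance to $x$. On the closure of a gap, $|y-x|$ is affine in $y$, so $e^{-\eta|y-x|}$ is convex there. Jensen's inequality gives
\begin{equation}\label{eq:round}
-\frac1\eta\ln\E e^{-\eta|Y-x|}\le\psi_t.
\end{equation}

Since $p(u)=1$ for $u<y_0$, we have $\tilde X_t-x=\int_\R(\phi_{u,p(u)}(S_t)-\ind\{u<x\})\,du$. The triangle inequality and Assumption~\ref{as} yield
\[
\E_x|\tilde X_t-x|\le\int_x^\infty H_{u,p(u)}(x)\,du+\int_{-\infty}^x\big(1-H_{u,p(u)}(x)\big)\,du.
\]
The exceptional null sets are harmless because $p(\cdot)$ takes finitely many values. Each gap lies on one side of $x$, and $p(\cdot)$ is constant on it. So replacing $H_{u,p(u)}(x)$ by $Q(p(u),\eta(x-u))$ changes neither integral. With $p_+(v)=\Prb(Y>x+v)$ and $p_-(v)=\Prb(Y\le x-v)$, we obtain
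\begin{equation}\label{eq:tails}
\E_x|\tilde X_t-x|\le\sum_{\pm}\int_0^\infty\frac{p_\pm(v)e^{-\eta v}}{1-p_\pm(v)+p_\pm(v)e^{-\eta v}}\,dv.
\end{equation}

Now consider the Lipschitz function
\[
M(v)=\E\exp\big(-\eta\min\{|Y-x|,v\}\big),\qquad v\ge0.
\]
The variable being averaged is at most $1$, and it equals $e^{-\eta v}$ on each of the events defining $p_+(v)$ and $p_-(v)$. Hence both denominators in \eqref{eq:tails} are at least $M(v)$. Moreover, $M'(v)=-\eta e^{-\eta v}(p_+(v)+p_-(v))$ for almost every $v$. Therefore
\[
\E_x|\tilde X_t-x|\le-\frac1\eta\int_0^\infty\frac{M'(v)}{M(v)}\,dv=-\frac1\eta\ln\E e^{-\eta|Y-x|},
\]
and \eqref{eq:round} proves the first claim. Always playing the maximum likelihood estimator has regret at most $C_S(n)-L^*(n)$. Choosing the forecaster with the smaller guarantee gives \eqref{eq:new}.
\end{proof}

The bound \eqref{eq:new} is smaller than \eqref{eq:old} whenever $n\ge2\eta^{-2}\ln N$, even if the SSI alone is much worse than the best expert. To identify the best $\eta$, let $h$ be the binary entropy in nats and define
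\begin{equation}\label{eq:K}
K=\sup_{\substack{x,x'\in\X\\x<x'}}\ \sup_{\substack{0<q<1\\0\le D<\min\{q,1-q\}}}(x'-x)\,\frac{B_{x,x'}(q)-D}{h(q)-h(D)}\ \in[0,\infty].
\end{equation}

\begin{definition}
The channel has \emph{monotone likelihood ratio} (MLR) if the laws $P_x$ have densities with respect to a common $\sigma$-finite measure, and there is an extended-real statistic $T$ such that, for all $x<x'$, the likelihood ratio of $P_{x'}$ to $P_x$ is a nondecreasing function of $T$. A \emph{grid} is a finite or infinite set of consecutive terms of an arithmetic progression.
\end{definition}

Every binary-input channel is an MLR channel on a grid: take $T$ to be the likelihood ratio.

\begin{theorem}\label{th:lower}
(i) For every channel, $\liminf_{N\to\infty}R_N^*/\ln N\ge K$.

(ii) Suppose that the channel is MLR and that $\X$ is an interval or a grid. Then Assumption~\ref{as} holds for every $\eta>0$ with $\eta K\le1$. Hence
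\[
R(n)\le K\ln N\quad\text{for all $n\ge1$ and $N\ge2$},\qquad\text{and}\qquad\lim_{N\to\infty}\frac{R^*_N}{\ln N}=K.
\]
\end{theorem}

\begin{proof}
(i) Fix $x,x',q,D$ as in \eqref{eq:K}, and fix $r>h(q)-h(D)$. Let the outcomes be i.i.d., equal to $x'$ with probability $q$ and to $x$ otherwise. The rate-distortion theorem \cite[Theorems 10.2.1 and 10.3.1]{ct} provides a set of at most $e^{nr}$ words in $\{x,x'\}^n$ whose expected Hamming distance from the outcome sequence is at most $n(D+o(1))$.

Take $n=\lfloor(\ln N)/r\rfloor$ and use these words as experts, with repetitions if necessary. Given the past, a prediction clipped to $[x,x']$ and rescaled to $[0,1]$ is a test. So every forecaster has expected loss at least $(x'-x)B_{x,x'}(q)$ per round, and
\[
R_N^*\ge n(x'-x)\big(B_{x,x'}(q)-D-o(1)\big).
\]
Divide by $\ln N$, let $N\to\infty$, let $r\downarrow h(q)-h(D)$, and take the supremum.

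(ii) For $a>0$ put $g_a(y)=\frac1a\int_0^ag(y-v)\,dv$. This function is continuous and strictly increasing, and
\begin{equation}\label{eq:sandwich}
g_a(y)\le g(y)\le g_a(y+a).
\end{equation}

\emph{Two outcomes.} Fix $x<x'$ and $y\in\R$, and put $a=\eta(x'-x)$ and $p=g(y)$. Let $\alpha=g_a(y)$ and $\beta=1-g_a(y+a)$. Integration gives
\begin{equation}\label{eq:ab}
e^{-a\alpha}=1-p+pe^{-a},\qquad e^{-a\beta}=p+(1-p)e^{-a}.
\end{equation}
We check \eqref{eq:sep} for this pair. Let $U\sim\mathrm{Ber}(q)$ and $(p_0,p_1)=(1-p,p)$. Draw a bit $U'$ with conditional law $W(j\mid U)\propto p_je^{-a|U-j|}$, and put $D=\Prb(U\ne U')$. The normalizing constants of $W$ are the two numbers in \eqref{eq:ab}, so
\[
a\big((1-q)\alpha+q\beta\big)=aD+\E\ln\frac{W(U'\mid U)}{p_{U'}}\ge aD+\mathrm I(U;U'),
\]
where $\mathrm I$ is mutual information. If $D\ge\min\{q,1-q\}$, the right side is at least $aB_{x,x'}(q)$. Otherwise Fano's inequality, \eqref{eq:K} and $\eta K\le1$ give
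\[
\mathrm I(U;U')\ge h(q)-h(D)\ge a\big(B_{x,x'}(q)-D\big),
\]
with the same conclusion. Thus some test has errors at most $(\alpha,\beta)$.

Call $\chi=\ind\{T>c\}+\gamma\ind\{T=c\}$, with $\gamma\in[0,1]$, a \emph{threshold test}. Under any $P_x$, such tests attain every level in $(0,1)$. By the Neyman--Pearson lemma, a threshold test with $\E_x\chi>0$ is most powerful at its level against every $x'>x$ \cite[Chapter~3]{lr}. So for all threshold tests $\chi$, all $x<x'$ and all $y$,
\begin{equation}\label{eq:step}
\E_x\chi\ge g_a(y)\ \Longrightarrow\ \E_{x'}\chi\ge g_a(y+a),\qquad a=\eta(x'-x).
\end{equation}
Increasing $y$ slightly shows that \eqref{eq:step} also holds with both inequalities strict. The contrapositive of that version is
\begin{equation}\label{eq:back}
\E_{x'}\chi\le g_a(y+a)\ \Longrightarrow\ \E_x\chi\le g_a(y).
\end{equation}

\emph{A grid of spacing $d$.} Put $a=\eta d$. For a gap $(b,b+d)$ and $p=g(y)$, choose a threshold test with $\E_b\chi=g_a(y)$. Iterate \eqref{eq:step} and \eqref{eq:back} over adjacent grid points. This shows that $\E_x\chi\ge g_a(y+\eta(x-b))$ for $x>b$, and that the reverse inequality holds for $x\le b$. For $u$ in the gap, $g_a(y+\eta(x-b))=H_{u,p}(x)$, so we may take $\phi_{u,p}=\chi$.

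\emph{An interval.} For $u\in\X$ and $p=g(y)$, choose a threshold test $\chi$ with $\E_u\chi=p$. Taking $c$ to be the lower $(1-p)$-quantile of $T$ under $P_u$ makes this choice measurable in $u$. Given $x\ne u$, divide the segment between them into $m$ equal parts and put $a=\eta|x-u|/m$. By \eqref{eq:sandwich}, \eqref{eq:step} and \eqref{eq:back},
\[
\E_x\chi\ge g_a(y+\eta(x-u))\ \text{ if }x>u,\qquad
\E_x\chi\le g_a(y+a+\eta(x-u))\ \text{ if }x<u.
\]
As $m\to\infty$, both right sides tend to $g(y+\eta(x-u))=H_{u,p}(x)$. Again we may take $\phi_{u,p}=\chi$.

This establishes Assumption~\ref{as}. The remaining claims follow from Theorem~\ref{th:upper} and part (i), letting $\eta\to\infty$ if $K=0$.
\end{proof}

For these channels, therefore, Assumption~\ref{as} holds at rate $\eta$ exactly when the regret bound $(\ln N)/\eta$ is true for all $n$ and $N$. On finite alphabets, the assumption is necessary for bounded regret even without monotonicity.

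\begin{theorem}\label{th:finite}
Let $\X$ be finite and let the channel be arbitrary. If, for every gap $(b,b')$, the convex hulls of $\{P_x:x\le b\}$ and $\{P_x:x\ge b'\}$ are disjoint, then Assumption~\ref{as} holds for some $\eta>0$. If the hulls meet at some gap, then the two constant experts $b$ and $b'$ give $R(n)\ge(b'-b)\sqrt{n/8}$ for all $n$.
\end{theorem}

\begin{proof}
Suppose the hulls are disjoint. They are compact convex subsets of $L^1(\sum_xP_x)$, so a bounded function separates them strictly. After shifting and scaling, each gap has a function $J$ with $|J|\le1$, $\E_xJ\le-\gamma$ for $x\le b$, and $\E_xJ\ge\gamma$ for $x\ge b'$. One $\gamma>0$ serves for all gaps. For $u$ in the gap, take $\phi_{u,p}=p+p(1-p)J$. Since $|Q(p,z)-p|\le p(1-p)(e^{|z|}-1)$, the assumption holds when $e^{\eta\operatorname{diam}\X}\le1+\gamma$.

Suppose instead that priors $\pi_-$ on $\{x\le b\}$ and $\pi_+$ on $\{x\ge b'\}$ induce the same law of the SSI. Draw independent fair signs $\zeta_t$, and draw $x_t\sim\pi_{\zeta_t}$. Then $\zeta_t$ is independent of $\tilde X_t$. By convexity, $|\tilde X_t-x_t|-|b-x_t|\ge-\zeta_t(\tilde X_t-b)$, so the expected regret against expert $b$ is nonnegative. The loss of expert $b$ minus that of expert $b'$ is $(b'-b)\sum_t\zeta_t$. Hence $R(n)\ge\frac12(b'-b)\E|\sum_t\zeta_t|$. Khintchine's inequality $\E|\sum_t\zeta_t|\ge\sqrt{n/2}$ finishes the proof.
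\end{proof}

\section{Examples}\label{sec:examples}
We now revisit the two channels studied in \cite{jia}, allowing real outcomes in the second.

\subsection{SSI via a Binary Symmetric Channel}
Let $\X=\{0,1\}$ and $\mathcal D=[0,1]$. Let the flipping probability be $\delta\in(0,\frac12)$, and put $\eta_0=\ln\frac{1-\delta}\delta$. Then $B_{0,1}(q)=\min\{q,1-q,\delta\}$. By symmetry and the monotonicity of $h$ on $[0,\frac12]$, it suffices to take $D<q\le\delta$ in \eqref{eq:K}. Concavity of $h$ then gives $K=1/h'(\delta)=1/\eta_0$. The next result keeps this constant and also improves the second term of \eqref{eq:old}.

\begin{proposition}\label{pr:bsc}
Put $A=(\ln N)/\eta_0$ and $G=(1-2\delta)L^*(n)$. Then
\[
R(n)\le\inf_{0<\lambda\le1}\Big\{\frac A\lambda-\Big(1-\frac\lambda2\Big)G\Big\}
=\begin{cases}A-G/2,&G\le2A,\\ \sqrt{2AG}-G,&G\ge2A.\end{cases}
\]
The same bound holds for every binary-input channel with $\max_qB_{0,1}(q)\le\delta$.
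\end{proposition}

\begin{proof}
Put $\eta=\lambda\eta_0$ and $z=\delta+\frac\lambda2(\frac12-\delta)$. Compute exponential weights $w^\theta$ at rate $\eta$ from the modified loss
\[
\ell'(f,x)=|f-x|-(1-2z)\min\{f,1-f\}\ge0.
\]
In a given round, let $\psi(x)=-\frac1\eta\ln\sum_\theta w^\theta e^{-\eta\ell'(f^\theta,x)}\ge0$. We first show that
\begin{equation}\label{eq:bsc}
(1-\delta)e^{-\eta\ell'(f,0)}+\delta e^{\eta(1-\ell'(f,1))}\le1\qquad\text{for }f\in[0,1].
\end{equation}
The left side is convex on $[0,\frac12]$ and on $[\frac12,1]$, so three values of $f$ suffice. At $f=0$ it equals $1$. At $f=1$ it equals $(1-\delta)e^{-\eta}+\delta e^\eta$, which is convex in $\eta$ and equals $1$ at $\eta=0$ and $\eta=\eta_0$. At $f=\frac12$ it equals $e^{-\eta z}(1-\delta+\delta e^\eta)$. Since $g$ is convex on $(-\infty,0]$,
\[
\ln(1-\delta+\delta e^\eta)=\int_0^\eta g(v-\eta_0)\,dv
\le\int_0^\eta\Big(\delta+\big(\tfrac12-\delta\big)\frac v{\eta_0}\Big)dv=\eta z.
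\]
This proves \eqref{eq:bsc}.

Averaging \eqref{eq:bsc} with the weights and applying Jensen's inequality gives $(1-\delta)\psi(0)+\delta\psi(1)\ge\delta$. By symmetry, $\delta\psi(0)+(1-\delta)\psi(1)\ge\delta$. Thus $(1-q)\psi(0)+q\psi(1)\ge\min\{q,1-q,\delta\}$ at $q=0,\delta,1-\delta,1$, and hence for all $q$. By \eqref{eq:sep}, some test has errors at most $(\psi(0),\psi(1))$. We predict the value of this test.

Telescoping as in \eqref{eq:tel} bounds the expected cumulative loss by $\min_\theta\sum_t\ell'(f_t^\theta,x_t)+A/\lambda$. Finally, $\sum_t\min\{f_t^\theta,1-f_t^\theta\}\ge L^*(n)$ for every $\theta$, and $1-2z=(1-\lambda/2)(1-2\delta)$.
\end{proof}

Since $L^*(n)\le n/2$, the leading term $-G$ is at most the term $\min\{n\delta-L^*(n),0\}$ in \eqref{eq:old}. It is strictly smaller when $0<L^*(n)<n/2$. For instance, if $L^*(n)=0.1n$ and $\delta=0.2$, then \eqref{eq:old} is positive, whereas Proposition~\ref{pr:bsc} gives $-0.06n+O(\sqrt{n\ln N})$.

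\begin{proposition}
For the binary symmetric channel, any integer $k\ge1$ and any $n\ge Nk$, there is a class with $L^*(n)=k/2$ and
\[
R(n)\ge-G+\E\max_{\theta\le N}(Z_\theta-k\delta),
\]
where the $Z_\theta$ are independent $\mathrm{Bin}(k,\delta)$ variables.
\end{proposition}

\begin{proof}
Assign disjoint blocks of $k$ rounds to the experts. Each expert predicts $\frac12$ on its block and $0$ elsewhere. Draw the outcomes i.i.d.\ from $\mathrm{Ber}(\delta)$, and let $Z_\theta$ count the ones in block $\theta$. Every forecaster has expected loss at least $nB_{0,1}(\delta)=n\delta$, while $L_\theta(n)=\sum_tx_t-Z_\theta+k/2$. Subtract and take expectations.
\end{proof}

For fixed $N\ge2$, the expected maximum has order $\sqrt k$. So the coefficient $1-2\delta$ is optimal, and a correction of order $\sqrt{L^*(n)}$ is necessary.

\subsection{SSI via Gaussian and Other Additive Channels}
Let $S_t=x_t+Z_t$, where the noise variables are independent copies of a variable $Z$ with positive continuous density $\rho$ and distribution function $F$. Define
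\[
\kappa=\sup_{z\in\R}\frac{F(z)(1-F(z))}{\rho(z)}.
\]

\begin{corollary}\label{co:add}
If $\kappa<\infty$, then $R(n)\le\kappa\ln N$ for every closed $\X\subseteq\R$. If, in addition, $\rho$ is log-concave and $\X$ is an interval, then $K=\kappa$. For $\mathcal N(0,\sigma^2)$ noise, $\kappa=\sqrt{\pi/8}\,\sigma$. For logistic noise with $F(z)=g(z/s)$, $\kappa=s$.
\end{corollary}

\begin{proof}
Put $\eta=1/\kappa$, so that $\ln\frac F{1-F}$ has derivative at least $\eta$. The test $\ind\{F(S-u)>1-p\}$ has mean $1-F(F^{-1}(1-p)+u-x)$ under $P_x$. This mean equals $p$ at $x=u$, and its log-odds increase in $x$ at rate at least $\eta$. It is therefore at most $Q(p,\eta(x-u))$ for $x<u$ and at least that value for $x>u$. Averaging these tests over each gap verifies Assumption~\ref{as}, and Theorem~\ref{th:upper} applies. Theorem~\ref{th:lower}(i) then gives $K\le\kappa$.

If $\rho$ is log-concave, the channel is MLR with $T=S$. On an interval, the proof of Theorem~\ref{th:lower}(ii) shows that the same tests satisfy the same inequalities whenever $\eta K\le1$. Differentiating at $x=u$ gives $\rho\ge\eta F(1-F)$ everywhere. Hence $\kappa\le K$.

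For logistic noise, $F(1-F)=s\rho$. For Gaussian noise, let $\Phi$ be the standard normal distribution function. The classical comparison of the Gaussian measures of a square and its inscribed disc gives $(2\Phi(z)-1)^2\ge1-e^{-z^2/2}$. Thus $\Phi(z)(1-\Phi(z))\le\frac14e^{-z^2/2}=\sqrt{\pi/8}\,\Phi'(z)$, with equality at $z=0$.
\end{proof}

For $\X=\R$ these tests give a simple forecaster. Given $S_t$, it outputs the \emph{median of the equal mixture} of two laws: the weighted distribution of the experts' predictions, and the law of $S_t-Z$ with $S_t$ held fixed. We now show that this rule is optimal up to an additive constant for Gaussian noise, and exactly optimal for logistic noise.

\begin{theorem}\label{th:gauss}
Let $\X$ be a nondegenerate closed interval, possibly all of $\R$, and let $N\ge2$. For $\mathcal N(0,\sigma^2)$ noise,
\[
\sqrt{\pi/8}\,\sigma\,(\ln N-1)\le R^*_N\le\sqrt{\pi/8}\,\sigma\ln N.
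\]
For logistic noise of scale $s$, $R_N^*=s\ln N$.
\end{theorem}

\begin{proof}
Only the lower bounds remain. Put $\eta=1/\kappa$ and $V=-\rho'(Z)/(\eta\rho(Z))$. In both cases,
\begin{equation}\label{eq:score}
\E|m+V|\le\frac{1+m^2}2+cm^2\qquad\text{for }|m|\le1.
\end{equation}
For logistic noise, $V$ is uniform on $[-1,1]$, and we may take $c=0$. For Gaussian noise, $V\sim\mathcal N(0,\pi/8)$. The left side of \eqref{eq:score} is then even in $m$, equals $\frac12$ at $0$, and has second derivative at most $4/\pi$. So we may take $c=2/\pi-1/2$.

We will show that, for every $r\in(0,1)$,
\begin{equation}\label{eq:target}
\eta R_N^*\ge\ln(Nr)-\frac{cr}{(1-r)^2}.
\end{equation}
Letting $r\uparrow1$ then settles the logistic case. Taking $r=\frac12$ settles the Gaussian case, because $\ln2+4/\pi-1<1$. Since $R^*_N\ge0$, we may assume $r>1/N$.

\emph{The instance.} Fix an interior point $x_0$ of $\X$ and a small $d>0$, and put $\nu=\tanh(\eta d/2)$. Let $f_t^\theta=x_0+\varepsilon^\theta_td/2$, where the $\varepsilon_t^\theta$ are independent fair signs, all revealed to the forecaster in advance. Let $w_t$ be the weights of Algorithm~\ref{alg}, and put $m_t=\sum_\theta w_t^\theta\varepsilon^\theta_t$. As long as $\max_\theta w_t^\theta<r$, call round $t$ \emph{active} and draw $x_t=x_0+\zeta_td/2$, where the sign $\zeta_t$ has conditional mean $\nu m_t$. Once some weight reaches $r$, let all remaining outcomes copy an expert of largest weight.

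Let $\tau\le n$ be the number of active rounds. After round $\tau$ the best expert's loss does not grow, so later rounds cannot decrease the regret. Any lower bound on the expected regret of all forecasters on this random instance is a lower bound on $R_N^*$.

\emph{One active round.} Condition on all the expert signs and on the past. The error terms below refer to $d\to0$ and are uniform in $m_t\in[-1,1]$. Because $\rho'\in L^1$,
\[
\tfrac{1+\nu m_t}2\,\rho(\cdot-\tfrac d2)-\tfrac{1-\nu m_t}2\,\rho(\cdot+\tfrac d2)=\nu\big(m_t\rho-\rho'/\eta\big)+o(\nu)\quad\text{in }L^1.
\]
The Bayes error for $\zeta_t$ is therefore $\frac12(1-\nu\,\E_V|m_t+V|)+o(\nu)$. Since $\eta d/2=\nu+O(\nu^3)$, every forecaster satisfies
\[
\eta\,\E|\tilde X_t-x_t|\ge\nu-\nu^2\,\E_V|m_t+V|-o(\nu^2).
\]
On the other hand, $e^{-\eta|f_t^\theta-x_t|}=(1+\nu\zeta_t\varepsilon_t^\theta)/(1+\nu)$, so
\[
\eta\,\E\psi_t=\ln(1+\nu)-\E\ln(1+\nu\zeta_tm_t)=\nu-\nu^2\,\frac{1+m_t^2}2+O(\nu^3).
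\]
Subtract, apply \eqref{eq:score}, sum over the active rounds, and use \eqref{eq:tel} with $k=\tau$. This gives
\begin{equation}\label{eq:sum}
\eta R_N^*\ge\E\ln\big(N\max_\theta w^\theta_{\tau+1}\big)-c\nu^2\,\E\sum_{t\le\tau}m_t^2-o(\nu^2)\,\E\tau.
\end{equation}

\emph{The accumulated error.} In an active round,
\[
w_{t+1}^\theta=w_t^\theta\,\frac{1+\nu\zeta_t\varepsilon_t^\theta}{1+\nu\zeta_tm_t}.
\]
Over the draw of $\zeta_t$, this has mean $w_t^\theta$ and variance $\nu^2(w_t^\theta)^2(\varepsilon^\theta_t-m_t)^2/(1-\nu^2m_t^2)$. Now condition only on the signs of rounds before $t$. The signs $\varepsilon_t^\theta$ are still independent and fair, so
\[
\E m_t^2=\|w_t\|_2^2,\qquad \E(\varepsilon_t^\theta-m_t)^2\ge(1-w_t^\theta)^2\ge(1-r)^2.
\]
Each active round thus increases $\|w_t\|_2^2$ by at least $\nu^2(1-r)^2\|w_t\|_2^2$ in conditional expectation. One update multiplies a weight by at most $e^{\eta d}$, so $\|w_{\tau+1}\|_2^2\le\max_\theta w^\theta_{\tau+1}\le re^{\eta d}$. Using also $\|w_t\|^2_2\ge1/N$, we obtain
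\begin{equation}\label{eq:budget}
\frac{\nu^2\,\E\tau}N\le\nu^2\,\E\sum_{t\le\tau}\|w_t\|_2^2=\nu^2\,\E\sum_{t\le\tau}m_t^2\le\frac{re^{\eta d}}{(1-r)^2}.
\end{equation}

This bound is uniform in $n$, so $\Prb(\tau=n)\to0$ as $n\to\infty$ with $d$ fixed. The logarithm in \eqref{eq:sum} is always nonnegative, and it is at least $\ln(Nr)$ when $\tau<n$. Insert \eqref{eq:budget} into \eqref{eq:sum}, let $n\to\infty$, and then let $d\to0$. This proves \eqref{eq:target}.
\end{proof}

The Gaussian example of \cite{jia} has binary outcomes. Theorem~\ref{th:lower} gives its sharp constant for every $\sigma$. When the noise is not too small, that constant solves a scalar equation.

\begin{corollary}
Let $\X=\{0,1\}$, and let the noise be $\mathcal N(0,\sigma^2)$ with $\sigma\ge\frac12$. Then $K=1/\eta$, where $\eta$ is the unique positive solution of
\[
\frac1\eta\ln\frac2{1+e^{-\eta}}=\Phi\Big(-\frac1{2\sigma}\Big).
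\]
\end{corollary}

\begin{proof}
The left side is $g_\eta(0)$, which decreases strictly from $\frac12$ to $0$. So the solution exists and is unique. Put $\mu=1/(2\sigma)\le1$. In \eqref{eq:K}, take $q=\frac12$ and $D=g(-\eta)$. Then $B_{0,1}(q)=\Phi(-\mu)$ and $h(D)=\eta D+\ln(1+e^{-\eta})$, so the ratio equals $1/\eta$. Hence $K\ge1/\eta$.

The threshold tests have errors $\alpha(v)=\Phi(-\mu-v)$ and $\beta(v)=\Phi(v-\mu)$ for $v\in\R$. By \eqref{eq:ab}, Assumption~\ref{as} holds if
\[
\Psi(v):=e^{-\eta\alpha(v)}+e^{-\eta\beta(v)}\ge1+e^{-\eta}\quad\text{for all }v.
\]
The function $\Psi$ is even, and equality holds at $v=0$ and as $v\to\infty$. Its derivative has the sign of $k(v)=\eta(\beta(v)-\alpha(v))-2\mu v$. Now $\beta'-\alpha'$ is a positive multiple of $e^{-v^2/2}\cosh(\mu v)$, which decreases on $[0,\infty)$ because $\mu\le1$. So $k$ is concave there, with $k(0)=0$, and its sign can change only from positive to negative. The required inequality follows. Theorems~\ref{th:upper} and~\ref{th:lower}(i) now give $K\le1/\eta$.
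\end{proof}

At $\sigma=\frac12$ we get $K\approx0.23$. Reducing the SSI to its maximum likelihood estimate produces a binary symmetric channel with $K\approx0.60$. Thus no forecaster that uses the SSI only through this estimate can be optimal here.

\section{Conclusion and Future Works}
For monotone likelihood ratio channels on intervals and grids, stochastic side information gives regret at most $K\ln N$ at every horizon, and the constant \eqref{eq:K} is optimal. The bound requires neither bounded outcomes nor side information that outperforms the experts. Our guarantees hold in expectation and assume a known channel, and our lower bounds concern worst-case expert classes. It remains to find equally explicit constants for non-monotone channels and unequally spaced alphabets, and to obtain sharp bounds that hold with high probability.

\end{document}
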